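# A Preconditioner That Makes Optical and Impedance Tomography Convex for a Class of Analytic Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

The preconditioned Gauss-Newton methods of Smirnova and Renaut (2008) were motivated by diffuse optical tomography. Their convergence rests on a source condition that is left as a hypothesis. We verify this condition for the stationary diffusion equation in two and three dimensions, with full boundary data and one unknown coefficient. This includes Calderón's problem. The absorption and the logarithm of the diffusion coefficient must be analytic in a fixed polydisc much larger than the body, as entire functions are, but they may be arbitrarily large. The preconditioner is an explicit weight that depends only on an a priori bound, and the source element is semidefinite. As a consequence, the unknown coefficient is the unique solution of a linear semidefinite program over all measurable coefficients between given bounds. Moreover, a Gauss-Newton method with a one-sided misfit and line search reaches accuracy $O(\sqrt\delta)$ from every admissible initial guess. The main step is to write the weight as a sum of squares of solutions of the unknown equation, or of their gradients.

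**Keywords:** Gauss-Newton method, source condition, optical tomography, Calderón problem, semidefinite programming.

**AMS Subject Classification:** 35R30, 47A52, 65J15, 65N21, 90C22.

## 1 Introduction

Let $F(q)=0$ be a nonlinear ill-posed equation with solution $\hat q$, and let $F_\delta$ be a noisy version of $F$. The method of [SRK07], a preconditioned form of the iteratively regularized Gauss-Newton method [BA93], minimizes

$$\|F_\delta(q^{(k)})+F_\delta'(q^{(k)})(q-q^{(k)})\|^2+\tau^{(k)}\|L(q-\bar q)\|^2 \tag{1.1}$$

and moves from $q^{(k)}$ towards the minimizer by a line search. Smirnova and Renaut [SR08] proved the rate $O(\sqrt\delta)$ for a family of such methods. They assume the source condition

$$L^*L(\hat q-\bar q)=F'^*(\hat q)v \tag{1.2}$$

and smallness of $\|T\|^2\|v\|$, where $T=(L^*L)^{-1/2}$. Their motivating application is optical tomography, and they observe that $L$ can weight the unknowns by their sensitivities. Spatially varying penalties are indeed used in that field [P99]. It is natural to ask whether $L$ can be chosen, without knowledge of $\hat q$, so that (1.2) is true for the tomography problem and no smallness is needed.

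Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. After a translation and a dilation we may assume $\overline\Omega\subset\{0<|x|<1/2\}$. For a source $f\in L^2(\partial\Omega)$ let $u_f$ solve

$$-\nabla\cdot(D\nabla u)+\mu u=0 \tag{1.3}$$

in $\Omega$, with $D\partial_nu+\gamma u=f$ on $\partial\Omega$. Here $\gamma>0$ is a constant and $\mu\ge0$. Stationary data do not determine both coefficients [AL98], so we consider two cases.

- **Case A.** The unknown is $q=\mu$, and $D$ is known. We put $S(u):=u^2$.
- **Case D.** The unknown is $q=D$, and $\mu$ is known. We put $S(u):=|\nabla u|^2$. For $\mu=0$ this is Calderón's problem.

The admissible set is $Q=\{q\in L^\infty(\Omega):q_-\le q\le q_+\}$, with $0<q_-<q_+$. The forward map is $\mathcal C(q)f=u_f|_{\partial\Omega}$, and $F(q):=\mathcal C(q)-\mathcal C(\hat q)$. These are self-adjoint operators on $L^2(\partial\Omega)$. They carry the operator norm and are ordered by their quadratic forms.

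Several approaches to this problem are known. The refined Gauss-Newton theory under a Lipschitz condition [J08], [JT09] still needs a small source element. For impedance tomography, local convergence of Newton-type methods holds with finitely many unknowns [LR08] or through range invariance [K24]. In finite dimensions a lattice search makes convergence global [AS22]. Variational source conditions have been verified for related problems [HW15], but they give logarithmic rates for global minimizers of a nonconvex functional. Uniqueness is classical [KV84], [SU87]. Direct methods [N88], [KLMS09], which are not minimization methods, reconstruct much rougher coefficients than those treated here.

Convex constraints of the type $\mathcal C(q)\preceq\mathcal C(\hat q)$ go back to [BK90]. The closest earlier result is due to Harrach [H23]. For piecewise constant conductivities on a fixed finite partition, he proved that some linear cost functional selects the true conductivity from this convex set. The cost depends on the partition and is obtained by an existence argument. Other convex formulations use a truncated Fourier expansion [KLZ19] or assume a further source condition [APS25].

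We obtain an explicit cost that works with infinitely many unknowns. For a power series $h=\sum h_\alpha x^\alpha$ put $|h|_\rho=\sum|h_\alpha|\rho^{|\alpha|}$. These norms are submultiplicative. The true coefficients are assumed to satisfy

$$|\log D|_{100}\le R,\qquad |\mu|_{100}\le R \tag{1.4}$$

for some $R\ge1$, which may be arbitrarily large. Such an $R$ exists whenever $\log D$ and $\mu$ are entire, for example polynomials, trigonometric polynomials or finite sums of Gaussians. The radius $100$ is not optimized.

Write $z=x_1+ix_2$ and $\mathbb T=\{t\in\mathbb C:|t|=1/2\}$, with normalized arc length $dm$. Put

$$s=z\quad(d=2),\qquad s=z+2tx_3-t^2\bar z\quad(d=3).$$

For a large integer $N$ the weight and the preconditioner are

$$w(x)=\int_{\mathbb T}\Big(\frac{|s|^2}{1-|s|^2}\Big)^N dm(t),\qquad Lq=\sqrt w\,q\in L^2(\Omega). \tag{1.5}$$

On the ball $B=\{|x|\le1/2\}$ one has $|s|\le0.81$, and $w$ vanishes only at the origin. Hence $w_0:=\min_{\overline\Omega}w>0$.

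Under (1.4), and for $N$ large in terms of $R$, we show that (1.2) holds with a semidefinite $v$. Since $\mathcal C$ is convex, this sign replaces the smallness of $v$. We also show that $\hat q$ is the only solution of the convex problem

$$\text{minimize }\int_\Omega wq\,dx\quad\text{subject to}\quad q\in Q,\quad \mathcal C(q)\preceq\mathcal C(\hat q). \tag{1.6}$$

No regularity is imposed on the competitors $q$.

For noisy data we use a one-sided version of (1.1). For self-adjoint $A$ let $\|A_+\|=\max\{0,\sup_{\|f\|=1}\langle Af,f\rangle\}$, and define

$$\begin{aligned}J(q)&=\tfrac12\|L(q-\bar q)\|^2+\lambda\|F_\delta(q)_+\|,\\ J_k(q)&=\tfrac12\|L(q-\bar q)\|^2+\lambda\big\|\big(F_\delta(q^{(k)})+F'_\delta(q^{(k)})(q-q^{(k)})\big)_+\big\|.\end{aligned}$$

The iteration is

$$p^{(k)}=\operatorname*{argmin}_{q\in Q}J_k(q),\qquad q^{(k+1)}=q^{(k)}+\alpha^{(k)}(p^{(k)}-q^{(k)}), \tag{1.7}$$

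where $\alpha^{(k)}\in[0,1]$ minimizes $J$ along the segment.

The key to these results is that $w$ is a sum of squares of solutions of *every* equation (1.3) that satisfies (1.4). This is an analogue, for elliptic equations, of the Hermitian sum of squares theorems of Quillen [Q68] and Catlin and D'Angelo [CD96]. The proof uses three classical devices: Whittaker's null linear forms [W03], Berezin's symbols [B72], and the complex Goursat problem [V67].

Section 2 proves the sum of squares theorem. Section 3 derives the source condition, the exactness of (1.6) and the convergence of (1.7). Section 4 discusses the resulting schemes.

## 2 Construction of the Source Element

**Theorem 1.** *There is an absolute constant $C_*$ with the following property. Assume that*

1. *$d\in\{2,3\}$, and $\log D$, $\mu$ are real power series satisfying (1.4) with $R\ge1$.*
2. *$\varphi$ is a real power series with $|\varphi|_4\le2R$.*
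3. *The integer $N$ in (1.5) satisfies $N\ge C_*e^{12R}$.*

*Then, for each of the choices $S(u)=u^2$ and $S(u)=|\nabla u|^2$, there are smooth real solutions $u_1,u_2,\dots$ of (1.3) in a neighborhood of $B$ such that*

$$\sum_iS(u_i)=e^\varphi w,\qquad \sum_i\big(u_i^2+|\nabla u_i|^2\big)\le K_0\quad\text{on }B. \tag{2.1}$$

*The constant $K_0$ depends only on $R$ and $N$.*

*Proof.* The letter $C$ denotes absolute constants. We write the proof for $d=3$. For $d=2$ one sets $t=0$, deletes the variables $x_3$ and $y$, and replaces $L^2(\mathbb T)$ by $\mathbb C$. In the notation below one then has $\Theta=0$ and $Z=X$, and the operators $\Pi$ and $Y$ are absent.

**1. A Hilbert space model of the weight.** Let $\mathcal H=\ell^2(\mathbb Z;L^2(\mathbb T))$, with inner product linear in the first argument. Put $c_m=\binom{m-1}{N-1}^{1/2}$ for $m\ge N$ and $c_m=0$ otherwise. For $x\in B$ and a bounded operator $V$ on $\mathcal H$, define

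$$U(x)=(c_ms^m)_m\in\mathcal H,\qquad \sigma(V)(x)=\langle VU(x),U(x)\rangle .$$

Components with $m<N$ are zero throughout. We call $\sigma(V)$ the symbol of $V$. The binomial series gives $\sigma(I)=w$.

We introduce three operators on $\mathcal H$.

- $\Theta$ is multiplication by $t$, so $2\Theta$ is unitary.
- $(X\xi)_m=b_m\xi_{m+1}$, where $b_m=c_m/c_{m+1}=(1-\frac{N-1}m)^{1/2}$ for $m\ge N$ and $b_m=0$ otherwise.
- $\Pi$ multiplies the Fourier mode $t^k$ of the $m$-th component by $\pi_{mk}$, the point of $[0,1]$ nearest to $k/(2\max\{m,N\}+2)$.

By definition $sU=XU$. Put $y=x_3-t\bar z=\frac12\partial_ts$. The function $s^{m+1}$ is a polynomial in $t$ of degree at most $2m+2$, and $t\partial_ts^{m+1}=(2m+2)\,ty\,s^m$. Hence $tyU=\Pi XU$. Since $s-2ty=z+t^2\bar z$, we obtain

$$zU=ZU-\bar z\,\Theta^2U,\qquad x_3U=YU+\bar z\,\Theta U, \tag{2.2}$$

where $Z=(I-2\Pi)X$ and $Y=\Theta^{-1}\Pi X$. Note that $\|Z\|\le1$ and $\|Y\|\le2$.

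Let $\mathcal G$ consist of $\Theta,Z,Y$ and their adjoints, and set

$$\nu(V)=\max_{G\in\mathcal G}\|VG-GV\|.$$

One has

$$|b_{m+1}-b_m|\le N^{-1/2},\qquad|\pi_{m+1,k}-\pi_{mk}|\le N^{-1},\qquad|\pi_{m,k+1}-\pi_{mk}|\le N^{-1}.$$

The shifts in $m$ and $k$ are commuting unitaries. By these bounds they commute with the diagonal operators $(b_m)$ and $\Pi$ up to $N^{-1/2}$. Therefore

$$\nu(G)\le CN^{-1/2}\qquad\text{for all }G\in\mathcal G. \tag{2.3}$$

**2. Multiplication of symbols.** Inserting (2.2) in the first or the second argument of the inner product gives

$$\begin{aligned}z\,\sigma(V)&=\sigma(VZ)-\bar z\,\sigma(V\Theta^2),\\ \bar z\,\sigma(V)&=\sigma(Z^*V)-z\,\sigma(\Theta^{*2}V),\\ x_3\,\sigma(V)&=\sigma(Y^*V)+z\,\sigma(\Theta^*V).\end{aligned}$$

Let $\mathcal EV=\Theta^*V\Theta$, so that $\|\mathcal E\|\le1/4$. The first two identities yield

$$z\,\sigma(V)=\sigma(VZ-Z^*V\Theta^2)+z\,\sigma(\mathcal E^2V).$$

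By iteration, $z\,\sigma(V)=\sigma(\mathcal ZV)$, where

$$\mathcal ZV=\sum_{k\ge0}\big((\mathcal E^{2k}V)Z-Z^*(\mathcal E^{2k}V)\Theta^2\big),\qquad\|\mathcal Z\|\le\tfrac43 .$$

Define $\mathcal N_1=\mathcal Z$, $\mathcal N_2=-i\mathcal Z$ and $\mathcal N_3V=Y^*V+\mathcal Z(\Theta^*V)$, and put

$$\mathcal M_jV=\tfrac12\big(\mathcal N_jV+(\mathcal N_j(V^*))^*\big).$$

These linear maps commute with taking adjoints, and

$$\sigma(\mathcal M_jV)=x_j\,\sigma(V),\qquad\|\mathcal M_j\|\le3 .$$

Put $\mathcal M^\alpha=\mathcal M_1^{\alpha_1}\mathcal M_2^{\alpha_2}\mathcal M_3^{\alpha_3}$ and $\mathcal M_h=\sum h_\alpha\mathcal M^\alpha$. Then

$$\sigma(\mathcal M_hV)=h\,\sigma(V),\qquad\|\mathcal M_h\|\le|h|_3 . \tag{2.4}$$

Each $\mathcal M_j$ is a geometrically convergent sum of maps $W\mapsto AWA'$, where $A$ and $A'$ are scalar multiples of products of elements of $\mathcal G$. We move an operator $V$ past $A$ or $A'$, using $\|\Theta^kV-V\Theta^k\|\le k2^{1-k}\nu(V)$ and the same bound for $\Theta^*$. This gives

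$$\|\mathcal M_j(VW)-V\mathcal M_jW\|+\|\mathcal M_j(WV)-(\mathcal M_jW)V\|\le C\nu(V)\|W\|.$$

By telescoping, the same estimate holds for $\mathcal M^\alpha$ with the additional factor $|\alpha|3^{|\alpha|-1}\le4^{|\alpha|}$. Taking $W=I$ and summing over $\alpha$, we obtain

$$\|\mathcal M_hV-V\mathcal M_hI\|+\|\mathcal M_hV-(\mathcal M_hI)V\|\le C|h|_4\,\nu(V). \tag{2.5}$$

**3. An operator with the required symbol.** Let $g=De^\varphi$, so that $|\log g|_4\le3R$. Put $c=\frac12e^{-3R}$. Then $|c/g|_4\le1/2$, and the real series $h=g^{1/2}(1-c/g)^{1/2}$ satisfies

$$g=c+h^2,\qquad|h|_4^2\le4e^{3R}.$$

Define the self-adjoint operators

$$W=\mathcal M_hI,\qquad V_0=cI+W^2,\qquad V_1=cI+\mathcal M_hW .$$

By (2.4),

$$\sigma(V_1)=gw. \tag{2.6}$$

Estimate (2.5) with $V\in\mathcal G$, together with (2.3), gives $\nu(W)\le C|h|_4N^{-1/2}$. Applying (2.5) again with $V=W$, we conclude that

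$$V_0\succeq cI,\qquad\|V_0\|\le Ce^{3R},\qquad\|V_1-V_0\|+\nu(V_0)\le Ce^{3R}N^{-1/2}. \tag{2.7}$$

**4. Solutions close to $D^{-1/2}s^m$.** A function $u=D^{-1/2}\psi$ solves (1.3) if and only if

$$\Delta\psi=p\,\psi,\qquad p=\tfrac12\Delta\log D+\tfrac14\nabla\log D\cdot\nabla\log D+\mu/D .$$

By (1.4) and Cauchy's estimates, $|p|_{80}\le Ce^{2R}$.

Fix $t\in\mathbb T$ and use $s$, $\zeta=\bar z$, $y$ as complex linear coordinates. Their gradients are

$$\nabla s=(1-t^2,\ i(1+t^2),\ 2t),\qquad\nabla\zeta=(1,-i,0),\qquad\nabla y=(-t,it,1).$$

The only nonzero bilinear products among them are $\nabla s\cdot\nabla\zeta=2$ and $\nabla y\cdot\nabla y=1$. Hence $\Delta=4\partial_s\partial_\zeta+\partial_y^2$.

For a series $r=\sum r_{jkl}s^j\zeta^ky^l$ put

$$\|r\|_*=\sum|r_{jkl}|\,\frac{j!\,k!\,l!}{n!}\,40^n,\qquad n=j+k+l .$$

This norm is submultiplicative, because multinomial coefficients are supermultiplicative. The relations $z=s-2ty-t^2\zeta$ and $x_3=y+t\zeta$ show that each Cartesian coordinate has $\|\cdot\|_*$-norm at most $80$. In the other direction, $|s|_5+|\zeta|_5+|y|_5\le40$, and the multinomial theorem applies. Thus

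$$|r|_5\le\|r\|_*\le|r|_{80}. \tag{2.8}$$

For $m\ge N$ define

$$I_m(s^j\zeta^ky^l)=\frac{s^{j+1}\zeta^{k+1}y^l}{4(m+j+1)(k+1)},$$

so that $4\partial_s\partial_\zeta(s^mI_mr)=s^mr$. The operators $I_m$ and $I_m\partial_y^2$ multiply the $\|\cdot\|_*$-norm of a monomial by at most

$$\frac{1600\,(j+1)}{4(m+j+1)(n+1)(n+2)}\le\frac{200}m\qquad\text{and}\qquad\frac{j+1}{4(m+j+1)}\le\frac14,$$

respectively. For large $C_*$ we have $m\ge800\|p\|_*$. The contraction principle then gives a solution of

$$r_m=I_m\big(p(1+r_m)\big)-I_m\partial_y^2r_m$$

with $\|r_m\|_*\le400\|p\|_*/m$. Its Taylor coefficients are continuous in $t$, being uniform limits of those of the iterates. By construction and (2.8),

$$\psi_m=s^m(1+r_m)\quad\text{satisfies}\quad\Delta\psi_m=p\,\psi_m,\qquad|r_m|_5\le Ce^{2R}/N . \tag{2.9}$$

**5. Correction of the operator.** We treat the two choices of $S$ together.

- If $S(u)=u^2$, put $\mathbf u=D^{-1/2}(c_m\psi_m)_m$. There is a single index $j$, with $\mathcal D_j=I$ and $n_j=1$.
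- If $S(u)=|\nabla u|^2$, put $\mathbf u=D^{-1/2}\big(\frac{c_m}{m+1}\psi_{m+1}\big)_m$. Let $\mathcal D_j=\partial_{x_j}$ and $n_j(t)=\partial_{x_j}s$ for $j=1,\dots,d$.

The $c_m$ grow polynomially, and $|s|\le0.9$ in a complex neighborhood of $B$. Hence $\mathbf u$ is a smooth $\mathcal H$-valued solution of (1.3) near $B$. Its $C^1(B)$ norm is bounded in terms of $R$ and $N$.

The $m$-th component of $\sqrt D\,\mathcal D_j\mathbf u$ equals $c_ms^m(n_j+\rho_{jm})$. In the first case $\rho_{jm}=r_m$. In the second,

$$\rho_{jm}=n_jr_{m+1}+\frac{s}{m+1}\Big(\partial_{x_j}r_{m+1}-\tfrac12(1+r_{m+1})\,\partial_{x_j}\log D\Big).$$

In both cases (2.9) gives $|\rho_{jm}|_4\le Ce^{2R}/N$, uniformly in $m$ and $t$.

Let $B_{j\alpha}$ be the operator on $\mathcal H$ that multiplies by the coefficient of $x^\alpha$ in $n_j+\rho_{jm}$, with $\rho_{jm}=0$ for $m<N$. Since $\sum_\alpha(3/4)^{|\alpha|}<\infty$, we have

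$$\sqrt D\,\mathcal D_j\mathbf u=\sum_\alpha x^\alpha B_{j\alpha}U,\qquad\|B_{j0}-n_j(\Theta)\|+\sum_{\alpha\ne0}3^{|\alpha|}\|B_{j\alpha}\|\le\frac{Ce^{2R}}N . \tag{2.10}$$

Define

$$\mathcal TV=\sum_{j,\alpha,\beta}\mathcal M^{\alpha+\beta}(B_{j\beta}^*VB_{j\alpha}),\qquad\mathcal T_0V=\sum_jn_j(\Theta)^*\,V\,n_j(\Theta).$$

The map $\mathcal T$ commutes with taking adjoints. By (2.4) and (2.10),

$$\sigma(\mathcal TV)=D\sum_j\langle V\mathcal D_j\mathbf u,\mathcal D_j\mathbf u\rangle,\qquad\|\mathcal T-\mathcal T_0\|\le Ce^{2R}/N . \tag{2.11}$$

In the first case $\mathcal T_0$ is the identity. In the second, the formula for $\nabla s$ gives $\mathcal T_0=2(\mathrm{Id}+\mathcal E)^2$. Thus $\|\mathcal T_0^{-1}\|\le1$, and for large $C_*$ the map $\mathcal T$ is invertible with $\|\mathcal T^{-1}\|\le2$. Moreover,

$$\|\mathcal T_0V_0-\kappa V_0\|\le C\nu(V_0).$$

Here $\kappa=1$ in the first case. In the second case $\kappa=25/8$ for $d=3$ and $\kappa=2$ for $d=2$.

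Let $V=\mathcal T^{-1}V_1$, which is self-adjoint. By (2.7) and (2.11),

$$\|\kappa V-V_0\|\le2\|\kappa V_1-\mathcal TV_0\|\le C\big(e^{3R}N^{-1/2}+e^{5R}N^{-1}\big).$$

For large $C_*$ the right side is less than $c=\frac12e^{-3R}$. Hence $V\succeq0$ and $\|V\|\le Ce^{3R}$. By (2.6) and (2.11),

$$\sum_j\|V^{1/2}\mathcal D_j\mathbf u\|^2=gw/D=e^\varphi w .$$

Let $(\xi_l)$ be an orthonormal basis of $\mathcal H$. The real and imaginary parts of the functions $\langle V^{1/2}\mathbf u,\xi_l\rangle$ solve (1.3). By Parseval's identity they satisfy (2.1). $\square$

## 3 Convergence Analysis

We first recall the standard convexity property of the forward map. Let

$$a_q(u,\eta)=\int_\Omega(D\nabla u\cdot\nabla\eta+\mu u\eta)\,dx+\gamma\int_{\partial\Omega}u\eta .$$

This form is coercive on $H^1(\Omega)$, uniformly for $q\in Q$. Write $u_f^q$ for the solution with coefficient $q$. For every $\eta\in H^1(\Omega)$,

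$$\langle\mathcal C(q)f,f\rangle=2\int_{\partial\Omega}f\eta-a_q(\eta,\eta)+a_q(u_f^q-\eta,\,u_f^q-\eta). \tag{3.1}$$

The derivative of $\mathcal C$ at $p\in Q$ in a direction $h\in L^\infty(\Omega)$ is given by

$$\langle(\mathcal C'(p)h)f,f\rangle=-\int_\Omega h\,S(u_f^p)\,dx .$$

Take $\eta=u_f^p$ in (3.1). The linearization error then has the quadratic form $a_q(e,e)$, where $e=u_f^q-u_f^p$. Also $a_q(e,\cdot)=(a_p-a_q)(u_f^p,\cdot)$. Coercivity and the embedding $H^1(\Omega)\subset L^4(\Omega)$ now give a constant $M$ such that, for all $p,q\in Q$,

$$0\preceq\mathcal C(q)-\mathcal C(p)-\mathcal C'(p)(q-p)\preceq\begin{cases}M\|q-p\|_{L^2}^2\,I&\text{in Case A},\\ M\|q-p\|_{L^\infty}^2\,I&\text{in Case D}.\end{cases} \tag{3.2}$$

**Theorem 2.** *Assume that*

1. *$\Omega$, $\gamma$ and $Q$ are as in Section 1, and $\hat q\in Q$.*
2. *The true coefficients satisfy (1.4) with $R\ge1$.*
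3. *$L$ is given by (1.5) with $N\ge C_*e^{12R}$.*
4. *$\bar q=-2R$ in Case A, and $\bar q=0$ in Case D.*

*Put $\varepsilon=(e^{2R}+\gamma^2)K_0|\partial\Omega|$. Then the following statements hold.*

*(a) There is a negative semidefinite operator $v$ on $L^2(\partial\Omega)$, of trace norm at most $\varepsilon$, that satisfies (1.2) in the sense that*

$$\int_\Omega w(\hat q-\bar q)h\,dx=\operatorname{tr}\big(v\,F'(\hat q)h\big)\qquad\text{for all }h\in L^\infty(\Omega).$$

*(b) For every $q\in Q$,*

$$\|L(q-\hat q)\|^2\le\|L(q-\bar q)\|^2-\|L(\hat q-\bar q)\|^2+2\varepsilon\|F(q)_+\|. \tag{3.3}$$

*(c) The coefficient $\hat q$ is the unique solution of (1.6).*

*Proof.* Let $\varphi$ be real with $|\varphi|_4\le2R$, and take the solutions $u_i$ of Theorem 1 for the true coefficients. Put $f_i=D\partial_nu_i+\gamma u_i$. Then $u_i=u^{\hat q}_{f_i}$, and $\sum\|f_i\|^2\le\varepsilon$ by (2.1). The operator $v=-\sum f_i\otimes f_i$ satisfies

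$$\operatorname{tr}\big(v\,F'(\hat q)h\big)=\sum_i\int_\Omega h\,S(u_i)\,dx=\int_\Omega h\,e^\varphi w\,dx . \tag{3.4}$$

The left inequality in (3.2) therefore gives, for all $q\in Q$,

$$-\int_\Omega(q-\hat q)e^\varphi w\,dx\le\sum_i\langle F(q)f_i,f_i\rangle\le\varepsilon\|F(q)_+\|. \tag{3.5}$$

The choice $\varphi=\log(\hat q-\bar q)$ is allowed. In Case D this follows from (1.4). In Case A we have $\hat q-\bar q=2R(1+\mu/(2R))$, so $|\varphi|_4\le\log(4R)\le2R$. With this choice (3.4) is (a). Statement (b) follows from (3.5) and the identity

$$\|L(q-\bar q)\|^2-\|L(\hat q-\bar q)\|^2=\|L(q-\hat q)\|^2+2\int_\Omega(q-\hat q)(\hat q-\bar q)w\,dx .$$

To prove (c), let $q$ be feasible for (1.6), so that $\|F(q)_+\|=0$. Then (3.5) with $\varphi=0$ gives $\int wq\ge\int w\hat q$. Suppose that equality holds. For any real polynomial $h$ with $|h|_4\le1/2$, we may take $e^\varphi=1\pm h$ in (3.5). It follows that $\int(q-\hat q)hw\,dx=0$. Polynomials are dense in $L^2(\Omega)$ and $w>0$, so $q=\hat q$. $\square$

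**Theorem 3.** *Assume the conditions of Theorem 2, and also that*

1. *$F_\delta(q)=P\,\mathcal C(q)P-g_\delta$, where $P$ is an orthogonal projector on $L^2(\partial\Omega)$, $g_\delta$ is self-adjoint, and*
$$\|F_\delta(q)-F(q)\|\le\delta\qquad\text{for all }q\in Q. \tag{3.6}$$
2. *$\lambda\ge\varepsilon$, and $q^{(0)}\in Q$ is arbitrary.*

*Then the iterates (1.7) are well defined and satisfy*

$$w_0\|q^{(k)}-\hat q\|^2_{L^2}\le4\lambda\delta+2E_k,\qquad E_k:=J(q^{(k)})-\inf_QJ. \tag{3.7}$$

*For $k\ge1$,*

$$E_k\le(1-\alpha_0)^kE_0\quad\text{in Case A},\qquad E_k\le\frac{4M_1}{k+2}\quad\text{in Case D}, \tag{3.8}$$

*where $\alpha_0=(1+2\lambda M/w_0)^{-1}$ and $M_1=\lambda M(q_+-q_-)^2$.*

*Proof.* The misfit term of $J_k$ is a supremum of affine functionals that are $L^2$-continuous on $Q$. Hence $J_k$ is strongly convex and lower semicontinuous, and $p^{(k)}$ exists and is unique. The line search has a solution because $J$ is continuous on segments.

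By (3.6), $\|F_\delta(\hat q)_+\|\le\delta$ and $\|F_\delta(q)_+\|\ge\|F(q)_+\|-\delta$. With (3.3) and $\lambda\ge\varepsilon$, this gives

$$J(q)-J(\hat q)\ge\tfrac12\|L(q-\hat q)\|^2-2\lambda\delta\qquad\text{for all }q\in Q,$$

which proves (3.7).

The inequalities (3.2) remain true after compression by $P$. In particular $J_k\le J$ on $Q$, and so

$$G_k:=J(q^{(k)})-J_k(p^{(k)})\ge E_k . \tag{3.9}$$

Let $h=p^{(k)}-q^{(k)}$. We use $J_k(q^{(k)})=J(q^{(k)})$, the strong convexity of $J_k$, and the right inequality in (3.2). For every $\alpha\in[0,1]$ they give

$$E_{k+1}\le E_k-\alpha G_k-\tfrac12\alpha(1-\alpha)w_0\|h\|^2_{L^2}+\lambda M\alpha^2\|h\|^2, \tag{3.10}$$

where the last norm is the one in (3.2).

In Case A the last two terms cancel for $\alpha=\alpha_0$. Hence

$$E_{k+1}\le E_k-\alpha_0G_k\le(1-\alpha_0)E_k . \tag{3.11}$$

In Case D we obtain

$$E_{k+1}\le E_k-\alpha G_k+M_1\alpha^2\le(1-\alpha)E_k+M_1\alpha^2 . \tag{3.12}$$

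This is the usual conditional gradient recursion [FW56]. Take $\alpha=2/(k+2)$. Then $E_1\le M_1$, and by induction $E_{k+1}\le4M_1(k+1)/(k+2)^2\le4M_1/(k+3)$. $\square$

**Corollary 1.** *Assume the conditions of Theorem 3 with $\delta>0$. Let $\mathcal K$ be the first index at which the computable quantity (3.9) satisfies $G_k\le\lambda\delta$. Then*

$$\|q^{(\mathcal K)}-\hat q\|_{L^2}\le\sqrt{6\lambda\delta/w_0}.$$

*As $\delta\to0$, one has $\mathcal K=O(\log(1/\delta))$ in Case A and $\mathcal K=O(1/\delta)$ in Case D, uniformly in $q^{(0)}\in Q$.*

*Proof.* The error bound follows from (3.7) and (3.9).

In Case A, (3.11) gives $G_k\le(1-\alpha_0)^kE_0/\alpha_0$, and $E_0$ is bounded uniformly for $\delta\le1$.

In Case D, (3.8) gives $E_k\le\lambda\delta$ once $k\ge4M_1/(\lambda\delta)$. Take $\alpha=\min\{1,\lambda\delta/(2M_1)\}$ in (3.12). Every step with $G_k>\lambda\delta$ then lowers $E_k$ by at least $\alpha\lambda\delta/2$. So there are at most $2/\alpha$ further steps before stopping. $\square$

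**Remark 1.** In contrast to [SR08], neither $\|T\|^2\varepsilon$ nor the initial error has to be small. The one-sided misfit is what makes $J$ convex. We make no claim of global convergence for the two-sided iteration (1.1).

**Remark 2.** A bound on finitely many derivatives cannot replace (1.4), whatever preconditioner is used. Suppose that statement (a) of Theorem 2 holds at two coefficients $q_1,q_2$, with the same $L$, $\bar q$ and $\varepsilon$. Then (3.3) holds at both, and adding the two inequalities gives

$$\|q_1-q_2\|_{L^2}^2\le2\varepsilon\|T\|^2\|\mathcal C(q_1)-\mathcal C(q_2)\| .$$

Now consider Calderón's problem on a ball, and fix any $m\ge1$. Mandache [M01] constructed pairs of conductivities, bounded in $C^m$ and bounded below, at arbitrarily small uniform distance $\eta$, whose boundary maps differ by $O(\exp(-\eta^{-c}))$ for some $c>0$. Their $L^2$ distance is bounded below by a power of $\eta$. They therefore violate the last inequality for every $\varepsilon$ and every bounded $T$.

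## 4 Discussion of the Numerical Schemes

**Example 1.** By (3.1), a constraint $\mathcal C(q)\preceq g$ is equivalent to

$$a_q(\eta,\eta)-2\int_{\partial\Omega}f\eta+\langle gf,f\rangle\ge0\qquad\text{for all }(\eta,f)\in H^1(\Omega)\times L^2(\partial\Omega).$$

This quadratic form is affine in $q$. Thus (1.6) is a linear semidefinite program. If $\log D$ and $\mu$ are entire, Theorem 2 shows that its solution is exactly $\hat q$ for all sufficiently large $N$.

**Example 2.** Let $P=P_n$ project onto the span of the first $n$ elements $f_1,\dots,f_n$ of an orthonormal basis of $L^2(\partial\Omega)$. Suppose that the measured matrix satisfies $\|g_\delta-P_n\mathcal C(\hat q)P_n\|\le\delta_1$.

The operator $\mathcal C(q)$ factors on both sides through the compact trace map $\mathrm{Tr}:H^1(\Omega)\to L^2(\partial\Omega)$, with a middle factor bounded uniformly on $Q$. Hence (3.6) holds with

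$$\delta=\delta_1+C_Q\|(I-P_n)\mathrm{Tr}\|,$$

where $C_Q$ is independent of $n$. The last term tends to zero as $n\to\infty$, so Theorem 3 covers finitely many noisy measurements.

For an $n\times n$ symmetric matrix $A$, the quantity $\lambda\|A_+\|$ is the maximum of $\operatorname{tr}(VA)$ over $V\succeq0$ with $\operatorname{tr}V\le\lambda$. The dual of the subproblem in (1.7) is therefore a concave maximization over such matrices. For a maximizer $V$, the step in Case A is the pointwise projection onto $[q_-,q_+]$ of

$$\bar q+\frac1w\sum_{i,j=1}^nV_{ij}\,u_{f_i}u_{f_j},$$

where the solutions are computed at $q^{(k)}$. In Case D the products are replaced by $\nabla u_{f_i}\cdot\nabla u_{f_j}$.

**Example 3.** Exact recovery also holds with local data for an inclusion of known shape. Let $\Omega_0$ be a Lipschitz domain with $\overline\Omega_0\subset\Omega$ and $\Omega\setminus\overline\Omega_0$ connected. Assume that

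1. Outside $\Omega_0$ the coefficients are known, with $D$ Lipschitz and bounded below by a positive constant, and $\mu\ge0$ bounded.
2. In $\Omega_0$ they are restrictions of functions satisfying (1.4), and $N\ge C_*e^{12R}$. Jumps across $\partial\Omega_0$ are allowed.
3. $P$ is the restriction to a nonempty relatively open set $\Gamma\subset\partial\Omega$.

Then $\hat q\in Q$ is the unique minimizer of $\int wq$ among all $q\in Q$ that equal $\hat q$ outside $\Omega_0$ and satisfy $P\mathcal C(q)P\preceq P\mathcal C(\hat q)P$.

Indeed, for such $q$ inequality (3.2) gives

$$\int_{\Omega_0}(q-\hat q)S(u)\,dx\ge0 \tag{4.1}$$

for $u=u_f^{\hat q}$ with $f\in L^2(\Gamma)$. The standard Runge argument extends (4.1) to every solution $u\in H^1(\Omega_0)$. Let a functional $\ell$ on $H^1(\Omega_0)$ annihilate all these $u_f^{\hat q}$, and solve $a_{\hat q}(\eta,\cdot)=\ell$ in $H^1(\Omega)$. Then $\eta$ has zero Cauchy data on $\Gamma$. By unique continuation it vanishes outside $\Omega_0$. Hence $\eta\in H_0^1(\Omega_0)$, and $\ell$ annihilates every solution in $\Omega_0$. This proves the required density.

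Summing (4.1) over the solutions of Theorem 1 gives $\int(q-\hat q)e^\varphi w\,dx\ge0$. The proof of Theorem 2(c) then applies unchanged.

## 5 Conclusions

For optical and impedance tomography with one unknown coefficient and true coefficients satisfying (1.4), the explicit weight (1.5) makes the preconditioned source condition hold with a semidefinite source element. This gives an exact convex formulation with infinitely many unknowns. It also gives a one-sided Gauss-Newton method that converges globally with rate $O(\sqrt\delta)$, at any contrast.

The bound on $N$ is exponential in $R$, and $1/w_0$ is exponential in $N$, so the estimates do not establish practical efficiency. The smallest admissible $N$ and the smallest domain of analyticity remain open.

## References

- [APS25] Alberti, G. S., Petit, R. and Sanna, S. *A convex lifting approach for the Calderón problem*, preprint, (2025).
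- [AS22] Alberti, G. S. and Santacesaria, M. *Infinite-dimensional inverse problems with finite measurements*, Arch. Ration. Mech. Anal., **243**, 1-31, (2022).
- [AL98] Arridge, S. R. and Lionheart, W. R. B. *Nonuniqueness in diffusion-based optical tomography*, Optics Letters, **23**, 882-884, (1998).
- [BA93] Bakushinsky, A. B. *Iterative methods for nonlinear operator equations without regularity, new approach*, Dokl. Russian Acad. Sci., **330**, 282-284, (1993).
- [B72] Berezin, F. A. *Covariant and contravariant symbols of operators*, Math. USSR Izv., **6**, 1117-1151, (1972).
- [BK90] Berryman, J. G. and Kohn, R. V. *Variational constraints for electrical-impedance tomography*, Phys. Rev. Lett., **65**, 325-328, (1990).
- [CD96] Catlin, D. W. and D'Angelo, J. P. *A stabilization theorem for Hermitian forms and applications to holomorphic mappings*, Math. Res. Lett., **3**, 149-166, (1996).
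- [FW56] Frank, M. and Wolfe, P. *An algorithm for quadratic programming*, Naval Res. Logist. Quart., **3**, 95-110, (1956).
- [H23] Harrach, B. *The Calderón problem with finitely many unknowns is equivalent to convex semidefinite optimization*, SIAM J. Math. Anal., **55**, 5666-5684, (2023).
- [HW15] Hohage, T. and Weidling, F. *Verification of a variational source condition for acoustic inverse medium scattering problems*, Inverse Problems, **31**, 075006, (2015).
- [J08] Jin, Q. *A convergence analysis of the iteratively regularized Gauss-Newton method under Lipschitz condition*, arXiv:0803.2373, (2008).
- [JT09] Jin, Q. and Tautenhahn, U. *On the discrepancy principle for some Newton type methods for solving nonlinear inverse problems*, Numer. Math., **111**, 509-558, (2009).
- [K24] Kaltenbacher, B. *Convergence rates under a range invariance condition with application to electrical impedance tomography*, arXiv:2403.18704, (2024).
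- [KLZ19] Klibanov, M. V., Li, J. and Zhang, W. *Convexification of electrical impedance tomography with restricted Dirichlet-to-Neumann map data*, Inverse Problems, **35**, 035005, (2019).
- [KLMS09] Knudsen, K., Lassas, M., Mueller, J. L. and Siltanen, S. *Regularized D-bar method for the inverse conductivity problem*, Inverse Probl. Imaging, **3**, 599-624, (2009).
- [KV84] Kohn, R. V. and Vogelius, M. *Determining conductivity by boundary measurements*, Comm. Pure Appl. Math., **37**, 289-298, (1984).
- [LR08] Lechleiter, A. and Rieder, A. *Newton regularizations for impedance tomography: convergence by local injectivity*, Inverse Problems, **24**, 065009, (2008).
- [M01] Mandache, N. *Exponential instability in an inverse problem for the Schrödinger equation*, Inverse Problems, **17**, 1435-1444, (2001).
- [N88] Nachman, A. I. *Reconstructions from boundary measurements*, Ann. of Math., **128**, 531-576, (1988).
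- [P99] Pogue, B. W., McBride, T. O., Prewitt, J., Österberg, U. L. and Paulsen, K. D. *Spatially variant regularization improves diffuse optical tomography*, Applied Optics, **38**, 2950-2961, (1999).
- [Q68] Quillen, D. G. *On the representation of hermitian forms as sums of squares*, Invent. Math., **5**, 237-242, (1968).
- [SR08] Smirnova, A. and Renaut, R. A. *A family of preconditioned iteratively regularized methods for nonlinear minimization*, preprint, (2008).
- [SRK07] Smirnova, A. B., Renaut, R. A. and Khan, T. *Convergence and application of a modified iteratively regularized Gauss-Newton algorithm*, Inverse Problems, **23**, 1547-1563, (2007).
- [SU87] Sylvester, J. and Uhlmann, G. *A global uniqueness theorem for an inverse boundary value problem*, Ann. of Math., **125**, 153-169, (1987).
- [V67] Vekua, I. N. *New Methods for Solving Elliptic Equations*, North-Holland, Amsterdam, (1967).
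- [W03] Whittaker, E. T. *On the partial differential equations of mathematical physics*, Math. Ann., **57**, 333-355, (1903).
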